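# How Much Does Random Testing Reveal About Epidemic Prevalence in Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease prevalence is commonly estimated by testing a random sample. The TestPrev problem of Mishra et al. (2026) uses the contact network instead: it asks for $k$ of the $n$ nodes whose states have maximum mutual information with the prevalence $Z$. We ask how much is lost by ignoring the network.

We work in the independent cascade model, with fixed or independently chosen seeds and unit testing costs. For polynomially bounded integer weights, we show that $k$ random tests reveal, in expectation, an $\Omega(k/(n\log n))$ fraction of the entropy of $Z$ on every network. For budgets $k=\lfloor an^\beta\rfloor$, with fixed $0<a<1$ and $0<\beta\le1$, it is NP-hard to improve the resulting approximation ratio by more than a constant factor. The approximation threshold of TestPrev is therefore $\Theta((n/k)\log n)$, and it is attained without looking at the network.

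For unit weights, when no single outbreak size is likely, we also find the sharp constant. Testing each node with a small probability $\alpha$ yields at least $(1-o(1))\alpha/2$ nats on every network, which is asymptotically what it yields when infections are independent fair coin flips.

## 1 Introduction

Mishra et al. (2026) proposed choosing a surveillance set $A$ to maximize $I(X_A;Z)$, the mutual information between the test results and the size of an outbreak. They showed that this objective need not be submodular, and compared a greedy heuristic with selection by degree and by vulnerability. They left algorithms with provable guarantees as an open problem.

The standard tool for estimating prevalence, the random survey, is missing from this comparison. Sampling theory does not say how informative it is. A sample of size $k$ locates $Z$ to within about $n/\sqrt k$, but the prior on $Z$ may already be much narrower than that. Indeed, there are distributions of node states with $H(Z)=\ln2$ in which every single test carries only $O(1/n^2)$ nats.

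We study the following question: *can contagion hide the prevalence from a random survey, and can an efficient algorithm that knows the network guarantee more than the survey does?* Throughout, costs are unit and the seeds are fixed or independently chosen.

**Our contributions.**

1. We show that a uniformly random $k$-set has expected information $\Omega\big(\frac{k}{n\ln(eW)}\big)H(Z)$ on every network, when the weights are integers with total $W$ (Theorem 4). The comparison is with a full census, so it also holds against adaptive and pooled testing.
2. We prove a matching hardness result for weights in $\{1,\dots,n\}$ and budgets $k=\lfloor an^\beta\rfloor$ (Theorem 1). For unit weights, the two bounds match at $\Theta(\log n)$ when a constant fraction of the nodes is tested. For the smaller budgets they differ by at most a logarithmic factor.
3. For unit weights, and when no outbreak size is likely, we show that independent infections are asymptotically the worst case for a small random survey (Theorem 6).
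4. On rooted trees and in the 1-hop model, we extend this sharp bound to all testing fractions bounded away from one. It also holds for greedy selection with exact entropies (Theorem 7).

Full proofs are in the technical supplement.

## 2 Problem Definition

**Disease model.** We use the independent cascade model $IC(\boldsymbol\lambda,d)$ on a network $G=(V,E)$ with $n$ nodes. Each edge $e$ is *live* independently with probability $\lambda_e$. We set $X_v=1$ if a seed reaches $v$ by at most $d\le\infty$ live edges, and $X_v=0$ otherwise. Each node is a seed independently with its own probability, which includes the case of a fixed seed set.

Given weights $w_v\ge0$, let $Z_A=\sum_{v\in A}w_vX_v$. The prevalence is $Z=Z_V$. We write $W=\sum_vw_v$ and $p_*=\max_zP(Z=z)$. Information is measured in nats.

**The TestPrev problem.** The goal is to maximize $\mathcal M(A)=I(X_A;Z)$ subject to $|A|\le k$, where $1\le k\le n$. An algorithm has *ratio* $r$ if its output has value at least $1/r$ times the optimum. For a randomized algorithm we use the expected value. Note that $\mathcal M$ is monotone and at most $H(Z)$.

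**Association.** A random vector $U$ is *associated* if $\mathrm{Cov}(f(U),g(U))\ge0$ for all coordinatewise nondecreasing $f,g$. Our guarantees for general networks use no other property of the disease model.

**Lemma 1.** *(a) For every partition $A_1,\dots,A_m$ of $V$, the vector $(Z_{A_1},\dots,Z_{A_m})$ is associated. (b) If $U$ is associated and $U'$ is an independent copy, then $D=U-U'$ is associated and has the same law as $-D$.*

## 3 Related Work

Krause and Guestrin (2005) obtain a $(1-1/e)$-approximation for information gain when the observations are conditionally independent given the target. Node states are generally dependent given their sum, so this does not apply here. Without such structure, Chen and Waggoner (2016) show that no efficient algorithm has a nontrivial guarantee in the oracle model.

For TestPrev, the hardness theorem of Mishra et al. (2026) concerns a logarithmic violation of the budget, with non-uniform costs. We also reduce from a covering problem, but we bound the objective value and use unit costs. Our conclusion is analogous to approximation resistance in constraint satisfaction (Håstad 2001).

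The closest information inequality is due to Artstein et al. (2004); see also Madiman and Barron (2007). For *independent* $U_1,\dots,U_m$ with densities, finite variances and sum $Z$, it gives $\sum_ie^{-2I(U_i;Z)}\le m-1$, and hence $\sum_iI(U_i;Z)\ge1/2$. Our Lemmas 2 and 3 are analogues of this consequence for discrete associated variables.

Johnson (2004) proved a conditional entropy power inequality under a condition on score functions. Madiman, Melbourne and Roberto (2025) proved one for log-supermodular densities. Cascades are discrete and need not be log-supermodular: a positive test can make two possible infectors negatively correlated.

We rely on the theory of association (Harris 1960; Esary, Proschan and Walkup 1967) and on a comparison theorem of Denuit, Dhaene and Ribas (2001). Symmetrization and truncation are classical devices from the study of independent sums.

## 4 Analytical Results

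**Complexity results for TestPrev.** We first determine what efficient algorithms cannot do.

**Theorem 1.** *Fix rationals $a\in(0,1)$ and $\beta\in(0,1]$, and let $k=\lfloor an^\beta\rfloor$. There is $c>0$ such that, unless P = NP, no polynomial-time algorithm achieves either of the following for all large $n$:*

*(a) ratio $c\,(n/k)\ln n$ for weights in $\{1,\dots,n\}$;*

*(b) ratio $c\,(n/k+\ln n)$ for unit weights.*

*This holds for directed acyclic networks with one seed and two hops. It holds for randomized algorithms unless RP = NP.*

The reduction is from Vertex Cover. Testing a cover reveals $Z$ modulo an integer $q$, while any set far from a cover leaves this residue almost uniform. Independent noise in multiples of $q$ hides the rest of $Z$.

**Independent infections as a benchmark.** This is the case that our guarantees will match.

**Observation 2.** *For unit weights and independent fair node states, $H(Z)=\frac12\ln n+O(1)$. Every set of size $k<n$ has $\mathcal M(A)=\frac12\ln\frac n{n-k}+O\big(\frac1{n-k}\big)$.*

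**The role of seeding.** Some experiments of Mishra et al. choose exactly one seed uniformly at random. This can destroy association, and our guarantee can then fail.

**Observation 3.** *With exactly one uniformly random seed, there are unit-weight instances with $H(Z)=\ln2$ and $\mathcal M(\{v\})=O(1/n^2)$ for every node $v$.*

## 5 Our Approach

**Overview.** We split the population into about $n/k$ blocks and show that they cannot all be uninformative. We first prove this for every partition, with an absolute constant. We then find the sharp constant for random partitions. Finally, we iterate the sharp bound in models where conditioning preserves association.

### 5.1 General Networks

**Lemma 2.** *Let $U_1,\dots,U_m$ be associated and take finitely many values. Let $Z=\sum_iU_i$ and $\delta=1-\max_zP(Z=z)$. Then*
$$\sum_{i=1}^m I(U_i;Z)\ \ge\ \frac1{2176}\,\delta\ln\frac e\delta ,$$
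*where the right side is zero if $\delta=0$.*

**Proof sketch.** When $\delta$ is small, any summand that leaves its median moves $Z$ off its mode with probability at least $1/2$. Otherwise, we subtract an independent copy and truncate each summand at the typical scale of the total. Association gives two lower bounds on the correlation between the truncated summands and the total. One is useful when their second moments are small, and the other when they are large.

**Theorem 4.** *On every network, with any nonnegative weights, a uniformly random $k$-set $A$ satisfies*
$$E\,\mathcal M(A)\ \ge\ \frac{k}{4352\,n}\,\delta\ln\frac e\delta,\qquad \delta=1-p_*.$$
*If the weights are integers and $W\ge1$, then*
$$E\,\mathcal M(A)\ \ge\ \frac{k}{4352\,n}\cdot\frac{H(Z)}{\ln(eW)}.$$

For $k\le n/2$, Observation 2 shows that both bounds are tight up to the constant. Combining Theorems 1 and 4 gives our main conclusion.

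**Corollary 5.** *Assume RP ≠ NP, and let $k$ be as in Theorem 1. For weights in $\{1,\dots,n\}$, the best ratio of a randomized polynomial-time algorithm is $\Theta((n/k)\log n)$. For unit weights and $\beta=1$, it is $\Theta(\log n)$. Uniformly random testing attains both.*

### 5.2 Small Surveys

The constant in Lemma 2 can be made sharp when no single block dominates the difference between two outbreaks.

**Lemma 3.** *For every $\epsilon>0$ there is $\gamma\in(0,1)$ with the following property. Let $U$ and $Z$ be as in Lemma 2, and let $D=U-U'$ for an independent copy $U'$. If*
$$P\big(\|D\|_\infty^2<\gamma\|D\|_2^2\big)\ge1-\gamma,\tag{1}$$
*then $\sum_iI(U_i;Z)\ge\frac12-\epsilon$.*

**Proof sketch.** After truncation, the variational formula for relative entropy bounds the information below by the mean of a convex function of the sum. Making the summands independent can only decrease this mean. The central limit theorem then evaluates it.

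**Theorem 6.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds on every network with unit weights and $p_*\le\eta$. If $A$ contains each node independently with probability $\alpha\in(0,\eta]$, then*
$$E\,\mathcal M(A)\ \ge\ \big(\tfrac12-\epsilon\big)\alpha .$$

No relation between $\alpha$ and $n$ is needed. For independent fair states, the value tends to $\frac12\ln\frac1{1-\alpha}=\frac\alpha2+O(\alpha^2)$ as $n\to\infty$, so the constant $1/2$ is optimal.

### 5.3 Rooted Trees and 1-Hop Spread

*Exact greedy selection* repeatedly adds a node $v$ maximizing $I(X_v;Z\mid X_A)$. This is the rule that Mishra et al. propose for these two models.

**Theorem 7.** *For every $\epsilon\in(0,\frac12)$ there is $\eta>0$ with the following property. Consider a tree seeded at its root, or 1-hop spread from a fixed seed set. Suppose the weights are unit, $p_*\le\eta$ and $k\le(1-\epsilon)n$. Then exact greedy selection achieves*
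$$\mathcal M(A)\ \ge\ \big(\tfrac12-\epsilon\big)\ln\frac n{n-k},$$
*and so does a uniformly random $k$-set in expectation.*

A large star with $\lambda=1/2$ shows that the constant is optimal at every fixed testing fraction.

## 6 Conclusions

Under fixed or independent seeding, a random survey has an information guarantee on every network. In the range covered by Corollary 5, no efficient algorithm improves its worst-case ratio by more than a constant factor. This is consistent with large gains from network-aware selection on particular networks.

We have not optimized the constant in Theorem 4, and two questions remain open. For unit weights and $\beta<1$, the threshold lies between $\Omega(n/k)$ and $O((n/k)\log n)$. We also do not know whether Theorem 7 holds on general networks.

---

# Technical Supplement

We use the Pinsker, Fano, data processing and Efron–Stein inequalities, the bound $\mathrm{KL}\le\chi^2$, and the following standard facts.

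- **(F1)** An integer-valued $Y$ has $H(Y)\le\frac12\ln\big(2\pi e(\mathrm{Var}\,Y+\frac1{12})\big)$ (Cover and Thomas 1991).
- **(F2)** $H(\mathrm{Bin}(N,\frac12))=\frac12\ln(\pi eN/2)+O(1/N)$ (Jacquet and Szpankowski 1999).
- **(F3)** Every atom of a binomial law with variance $v$ is $O(v^{-1/2})$.
- **(F4)** $\mathrm{KL}(P\|Q)\ge E_Pf-\ln E_Qe^f$ for bounded $f$ (the Donsker–Varadhan bound).

We write $\psi(x)=\max(-1,\min(x,1))$.

## Additional details for Section 2

**Proof of Lemma 1.** Independent variables are associated. Association is preserved by applying nondecreasing functions and by joining independent associated families (Esary, Proschan and Walkup 1967).

Each $Z_{A_i}$ is nondecreasing in the independent seed and live-edge indicators, which gives (a). The definition shows that $-U'$ is associated. Hence so are $(U,-U')$ and $D$. Exchanging $U$ and $U'$ gives the symmetry. ∎

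## Additional details for Section 4

### Proof of Theorem 1

There is $\tau\in(0,1)$ for which the following problem is NP-hard (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). We are given a 3-regular graph $\Gamma$ on $\nu$ vertices and an integer $1\le\kappa\le\nu$. We must distinguish YES instances, which have a vertex cover of size at most $\kappa$, from NO instances, in which every cover has size greater than $\kappa+\tau\nu$.

We may assume that $\nu$ is large. Implied constants depend only on $a$ and $\beta$.

**Construction.** Put $k=\lceil8/(1-a)\rceil\nu$, and take the least $n$ with $\lfloor an^\beta\rfloor=k$. It exists because $an^\beta$ has increments less than one, and it is polynomial in $\nu$. Put $p=1/\lceil k^{2/3}\rceil$. The *core* consists of the following nodes of weight one.

- There is a seed $s$.
- There is an *edge node* for each edge of $\Gamma$, and there are $k-\kappa$ *free nodes*. We call both kinds *primary*. Each has an arc from $s$ with probability $p$.
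- There are two *twins* for each vertex of $\Gamma$. Each twin has arcs of probability one from the three incident edge nodes.

There are between $k$ and $2k$ primary nodes. The core has at most $k+4\nu\le\min(3k/2,n)$ nodes.

Let $C$ count the infected core nodes other than $s$. Changing one primary state changes $C$ by at most five, so Efron–Stein gives
$$\mathrm{Var}\,C\le50kp.\tag{2}$$

Let $q_0$ be the largest power of two not exceeding $k^{1/12}$, so that $\ln q_0=\Theta(\ln n)$. We complete the core to $n$ nodes in three ways, each with its own modulus $q$.

- In $G_1$, the other nodes are isolated and have weight one. Here $q=q_0$.
- In $G_2$, each other node has weight $q=q_0$ and an arc from $s$ with probability $1/2$.
- In $G_3$, the other nodes have weight one and form pairs $(u,u')$, with at most one node left isolated. The arcs $s\to u$ and $u\to u'$ have probabilities $1/2$ and $1$. Here $q=2$.

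We use $G_2$ and $G_3$ only when $k\le n/10$. In all three networks $Z=1+C+qB$, where $B$ is a sum of independent fair *noise bits* ($B=0$ in $G_1$). Thus $R=C\bmod q$ is a function of $Z$.

Call a primary node *hidden* from $A$ if $A$ contains neither it nor any of its out-neighbors. Call $A$ *deficient* if at least $\tau\nu$ primary nodes are hidden from it.

**Lemma 4.** *If $A$ is deficient, then $H(R\mid X_A)\ge\ln q-o(1/n)$ and $H(C\mid X_A)\ge\frac12\ln(kp)-O(1)$.*

*Proof.* Each edge of $\Gamma$ meets four others. So there is a set $F$ of at least $\tau\nu/5=\Omega(k)$ hidden nodes with disjoint out-neighborhoods.

Let $\omega$ record the states of all arcs except those from $s$ to $F$. Then $\omega$ determines $X_A$. Given $\omega$,
$$C=g_0+\sum_{f\in F}g_fX_f,\qquad g_f\in\{1,3,5\},$$
where the coefficients are fixed and the $X_f$ are independent Bernoulli$(p)$.

Since $g_f$ is odd and $q$ is a power of two, $jg_f\not\equiv0\pmod q$ for $0<j<q$. Therefore
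$$\big|Ee^{2\pi\mathrm i jg_fX_f/q}\big|^2=1-4p(1-p)\sin^2(\pi jg_f/q)\le e^{-8p/q^2}.$$
Compare the conditional law of $R$ with the uniform law. Parseval's identity and $\mathrm{KL}\le\chi^2$ give
$$\ln q-H(R\mid\omega)\le q\,e^{-8p|F|/q^2}\le e^{-\Omega(k^{1/6})}=o(1/n).$$

For the second claim, at least a third of the $g_f$ are equal. Condition also on the states of the other nodes of $F$. Then $C$ is an injective function of a $\mathrm{Bin}(\Omega(k),p)$ variable, and (F3) applies. ∎

**YES instances have an informative set.** Let $A^*$ contain all free nodes and one twin of each vertex in a cover of size at most $\kappa$. Then $|A^*|\le k$.

There are $O(\nu)$ pairs of edges of $\Gamma$ that share a vertex or are joined by an edge. With probability $1-O(\nu p^2)=1-O(k^{-1/3})$, no such pair has both edge nodes infected.

On this event, consider the subgraph of $\Gamma$ induced by the cover vertices that test positive. Its components correspond one-to-one to the infected edge nodes. So $C$ equals five times the number of components, plus the number of positive free nodes.

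Since $C\le2k$, Fano's inequality gives $H(C\mid X_{A^*})=o(1)$. The empty set is deficient, so Lemma 4 gives $H(R)\ge\ln q-o(1)$. Hence
$$\mathcal M(A^*)\ge I(X_{A^*};R)\ge\ln q-o(1).\tag{3}$$

**Deficient sets are uninformative.** Let $A$ be deficient with $|A|\le k$, in either a YES or a NO instance. In $G_1$, combining (F1), (2) and Lemma 4 gives
$$\mathcal M(A)=H(C)-H(C\mid X_A)=O(1).\tag{4}$$

In $G_2$ and $G_3$, write $B=B_1+B_2$, where $B_1$ sums the noise bits observed by $A$. Then $B_2\sim\mathrm{Bin}(N,\frac12)$, with $N\ge(n-3k/2-1)/2-k\ge n/4$.

Put $J=\lfloor C/q\rfloor+B_1$. By (2), $\mathrm{Var}\,J=O(k)$. The value of $Z$ is equivalent to the pair $(R,J+B_2)$, and $B_2$ is independent of $(X_A,R,J)$. Therefore
$$\begin{aligned}\mathcal M(A)&=I(X_A;R)+I(X_A;J+B_2\mid R)\\&\le o(1/n)+H(J+B_2)-H(B_2)\\&\le\tfrac12\ln\frac{N/4+O(k)}{N/4}+O(1/n)=O(k/n),\end{aligned}\tag{5}$$
using Lemma 4, (F1) and (F2).

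**In NO instances every feasible set is deficient.** Suppose $|A|\le k$, and that $h_1$ edge nodes and $h_2$ free nodes are hidden. Take every vertex with a tested twin, and one endpoint of each edge whose node is tested or hidden. This is a vertex cover. Exactly $k-\kappa-h_2$ tests are spent on free nodes, so the cover has size at most $\kappa+h_1+h_2$. Thus $h_1+h_2>\tau\nu$.

**Completing the reduction.** By (3)–(5), in a YES instance the optimum exceeds the value of every feasible deficient set by the following factor.

| Network | Weights | Factor |
|---|---|---|
| $G_1$ | unit | $\Omega(\ln n)$ |
| $G_2$ | $1$ and $q_0$ | $\Omega((n/k)\ln n)$ |
| $G_3$ | unit | $\Omega(n/k)$ |

For (a), use $G_2$ if $k\le n/10$, and $G_1$ otherwise. For (b), use $G_3$ if $n/k\ge\ln n$, and $G_1$ otherwise.

If $c$ is small enough, an algorithm with the stated ratio must return a non-deficient set in a YES instance. It cannot do so in a NO instance. Deficiency can be checked in polynomial time, so this decides the gap problem.

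For a randomized algorithm, let $u\ge1/n$ be the relevant upper bound in (4) or (5). Decrease $c$ so that the expected value in a YES instance is at least $2u$. Since $\mathcal M\le H(Z)=O(\ln n)$, the output is then non-deficient with probability $\Omega(1/(n\ln n))$. Polynomially many repetitions give RP = NP. ∎

### Proofs of Observations 2 and 3

For independent fair states, $\mathcal M(A)=H(\mathrm{Bin}(n,\frac12))-H(\mathrm{Bin}(n-k,\frac12))$. Observation 2 follows from (F2).

For Observation 3, let $n\ge4$ be even, $V=\mathbb Z_n$ and $d=1$. Give the arc $v\to v+j$ probability $1$ for $1\le j<n/2$, and probability $1/2$ for $j=n/2$. Then $Z$ is uniform on $\{n/2,n/2+1\}$. By symmetry, $P(X_v=1\mid Z)=Z/n$. The $\chi^2$ bound gives
$$I(X_v;Z)\le\frac{\mathrm{Var}(Z/n)}{\mathrm{Var}\,X_v}=O(1/n^2).\qquad∎$$

## Additional details for Section 5

In the proofs of Lemmas 2 and 3, we write $S=\sum_iI(U_i;Z)$.

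### Proof of Lemma 2

**Case 1: $0<\delta<1/4$.** Let $z^*$ be the mode of $Z$. Let $u_i$ and $r_i$ be medians of $U_i$ and $R_i=Z-U_i$. Association gives
$$P(Z\ge u_i+r_i)\ge\tfrac14,\qquad P(Z\le u_i+r_i)\ge\tfrac14.$$
Since $P(Z\ne z^*)<1/4$, it follows that $u_i+r_i=z^*$. Using association again,
$$P(U_i>u_i,\ Z>z^*)\ge P(U_i>u_i,\ R_i\ge r_i)\ge\tfrac12P(U_i>u_i).$$
The same holds below the medians. So conditioning on $U_i\ne u_i$ raises the probability of $Z\ne z^*$ from $\delta$ to at least $1/2$. By data processing,
$$I(U_i;Z)\ge P(U_i\ne u_i)\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\delta)\big)=P(U_i\neq u_i)\,\frac x2,$$
where $x=\ln\frac1{4\delta(1-\delta)}$.

Now $\sum_iP(U_i\ne u_i)\ge P(Z\ne\sum_iu_i)\ge\delta$. Also $x\ge\max(\ln\frac43,\ln\frac1{4\delta})$, so $\ln\frac e\delta=\ln(4e)+\ln\frac1{4\delta}\le10x$. Hence $S\ge\frac1{20}\delta\ln\frac e\delta$.

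**Case 2: $\delta\ge1/4$.** Since $\delta\ln(e/\delta)\le1$, it suffices to prove $S\ge1/2176$.

Let $D=U-U'$ and $\Delta=\sum_iD_i$. By Lemma 1, $D$ is associated and symmetric. The function $t\mapsto E\psi(\Delta/t)^2$ is continuous on $(0,\infty)$ and tends to zero at infinity. For small $t$ it equals $P(\Delta\ne0)\ge\delta\ge1/4$. After rescaling $U$, we may therefore assume $E\psi(\Delta)^2=1/4$. Define
$$Y_i=\psi(D_i),\qquad Y=\sum_iY_i,\qquad Q=\sum_iEY_i^2,\qquad T=E[Y\psi(\Delta)].$$

*Step 1: $T^2\le4QS$.* We have $E\psi(\Delta)=0$ and $|\psi|\le1$. Pinsker's inequality and data processing give
$$E\big[(E[\psi(\Delta)\mid D_i])^2\big]\le2I(D_i;\Delta)\le2I(U_i,U_i';Z,Z')=4I(U_i;Z).$$
Thus $|E[Y_i\psi(\Delta)]|\le2\sqrt{EY_i^2\cdot I(U_i;Z)}$. Sum over $i$ and apply Cauchy–Schwarz.

*Step 2: $T\ge\frac14-2Q$.* Both $Y-\psi(Y)$ and $\psi(\Delta)$ are nondecreasing functions of $D$ with mean zero. So $T\ge E[\psi(Y)\psi(\Delta)]$. Moreover, $Y=\Delta$ unless some $|D_i|>1$, which has probability at most $Q$. Hence $T\ge E\psi(\Delta)^2-2Q$.

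*Step 3: $T\ge Q/8$.* Fix $i$ and put $R=\Delta-D_i$. By association,
$$P(\Delta>1)\ge P(R>1,\ D_i\ge0)\ge\tfrac12P(R>1).$$
By symmetry, $P(|R|>1)\le2P(|\Delta|>1)\le1/2$. For $0\le t\le1$, it follows that
$$E\psi(R+t)=\tfrac12E[\psi(R+t)-\psi(R-t)]\ge\tfrac t2P(|R|\le1)\ge\tfrac t4.$$
Write $Y_i=\int_0^1(\mathbf 1_{D_i>t}-\mathbf 1_{D_i<-t})\,dt$. Using symmetry, monotonicity and association in turn,
$$\begin{aligned}E[Y_i\psi(\Delta)]&=2\int_0^1E[\mathbf 1_{D_i>t}\,\psi(R+D_i)]\,dt\\&\ge2\int_0^1E[\mathbf 1_{D_i>t}\,\psi(R+t)]\,dt\\&\ge\frac12\int_0^1t\,P(D_i>t)\,dt=\frac18EY_i^2.\end{aligned}$$
Summing over $i$ proves the step.

Steps 2 and 3 give $\frac14\le T+2Q\le17T$, so $T\ge1/68$. Steps 1 and 3 give $T^2\le32TS$. Therefore $S\ge T/32\ge1/2176$. ∎

### Proof of Theorem 4

Cut a uniformly random ordering of $V$ into $m=\lceil n/k\rceil\le2n/k$ blocks $A_i$ of size at most $k$. For every ordering, Lemmas 1 and 2 give
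$$\sum_i\mathcal M(A_i)\ge\sum_iI(Z_{A_i};Z)\ge\frac1{2176}\,\delta\ln\frac e\delta.$$
Each block can be extended to a uniformly random $k$-set, so $E\mathcal M(A_i)\le E\mathcal M(A)$. This proves the first bound.

With integer weights, $Z$ takes at most $W+1$ values. Let $h$ be the binary entropy function, so that $h(\delta)\le\delta\ln(e/\delta)$. Fano's inequality gives
$$H(Z)\le h(\delta)+\delta\ln W\le\ln(eW)\,\delta\ln\frac e\delta,$$
which proves the second bound. ∎

### Proof of Lemma 3

We need the following known comparison, and include its short proof.

**Lemma 5** (Denuit, Dhaene and Ribas 2001). *Let $Y_1,\dots,Y_m$ be associated and take finitely many values. Let $Y_1^*,\dots,Y_m^*$ be independent with the same marginals. Then $E\varphi(\sum_iY_i)\ge E\varphi(\sum_iY_i^*)$ for every convex $\varphi$.*

*Proof.* For two summands,
$$E(Y_1+Y_2-t)_+=\int P(Y_1>x,\ Y_2>t-x)\,dx,$$
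and the integrand is at least the product of the marginal probabilities. On a finite set, a convex function is an affine function plus a nonnegative combination of functions $(\cdot-t)_+$. This proves the case $m=2$.

In general, apply this case to $(\sum_{i<m}Y_i,\,Y_m)$. Then use induction with the convex function $x\mapsto E\varphi(x+Y_m^*)$. ∎

We now prove Lemma 3. Take parameters $L\ge1$, $0<\rho\le1/(4L)$ and $0<\gamma\le\rho/4$, to be fixed in this order. Put $\theta(y)=L\psi(y/L)$, and let
$$\varphi(y)=\max_{|t|\le L}\,(ty-t^2/2)=y\theta(y)-\theta(y)^2/2$$
be the Huber function. It is convex and nonnegative, and $|y|\le\varphi(y)+1/2$.

**Choosing the truncation level.** Let $b$ be the smallest radius of a closed $\ell_\infty$-ball that contains $U$ with probability at least $1-\rho$. The minimum exists because the support is finite. Translating $U$ changes neither $S$ nor $D$, so we center this ball at zero.

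We have $b>0$, since otherwise $P(D=0)\ge(1-\rho)^2>\gamma$, contradicting (1). By minimality and finiteness, $P(\|U-u'\|_\infty\ge b)>\rho$ for every fixed $u'$.

Let $K_i=2b\,\psi(U_i/(2b))$, define $K_i'$ likewise, and put
$$\sigma^2=\sum_i\mathrm{Var}\,K_i=\tfrac12E\|K-K'\|_2^2.$$
With probability at least $\rho(1-\rho)-\gamma\ge\rho/2$, all three of the following hold:
$$\|U'\|_\infty\le b,\qquad\|D\|_\infty\ge b,\qquad\|D\|_\infty^2<\gamma\|D\|_2^2.$$
On this event, $|K_i-K_i'|\ge\min(|D_i|,b)\ge b|D_i|/\|D\|_\infty$ for each $i$. So $\|K-K'\|_2^2\ge b^2/\gamma$ there, and $\sigma^2\ge\rho b^2/(4\gamma)$. Define
$$Y_i=\frac{K_i-EK_i}\sigma,\qquad Y=\sum_iY_i,\qquad\zeta=\frac{Z-\sum_iEK_i}\sigma.$$
The $Y_i$ are associated and centered. They satisfy $\sum_iEY_i^2=1$ and $|Y_i|\le\xi:=8\sqrt{\gamma/\rho}$. Also $P(\zeta\ne Y)\le\rho$.

**The variational bound.** For $|t|\le L$, we have $\ln Ee^{tY_i}\le\frac12e^{\xi L}t^2EY_i^2$. For each value of $Z$, apply (F4) to the conditional and marginal laws of $U_i$, with $f=\theta(\zeta)Y_i$. Averaging over $Z$ and summing over $i$ gives
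$$S\ge E[Y\theta(\zeta)]-\tfrac12e^{\xi L}E\theta(\zeta)^2.\tag{6}$$

**Replacing $\zeta$ by $Y$.** The variable $Y$ may be very large on the event $\zeta\ne Y$, so a bound on the probability of this event is not enough. We use association once more.

Let $B$ be the event that some $U_i<-2b$. It is decreasing and has probability at most $\rho$. Outside $B$ we have $\zeta\ge Y$. Since $\{Y>t\}$ is increasing, $P(\{Y>t\}\cap B)\le\rho P(Y>t)$. Hence
$$E\big[\mathbf 1_{Y>t}(\theta(\zeta)-\theta(Y))\big]\ge-2L\rho\,P(Y>t).$$
The mirror argument, with the event that some $U_i>2b$, gives
$$E\big[\mathbf 1_{Y<-t}(\theta(Y)-\theta(\zeta))\big]\ge-2L\rho\,P(Y<-t).$$
Adding these and integrating over $t>0$ yields $E[Y\theta(\zeta)]\ge E[Y\theta(Y)]-2L\rho E|Y|$.

We also have $E\theta(\zeta)^2\le E\theta(Y)^2+L^2\rho$. Substitute both bounds in (6), and use $|y|\le\varphi(y)+1/2$:
$$S\ge(1-2L\rho)E\varphi(Y)-L\rho-\tfrac12L^2\rho-\tfrac12L^2(e^{\xi L}-1).\tag{7}$$

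**Passing to the Gaussian.** By Lemma 5, $E\varphi(Y)\ge E\varphi(\sum_iY_i^*)$. Fix $L$ and $\rho$ and let $\gamma\to0$, so that $\xi\to0$.

Along any sequence of admissible vectors $U$, Lindeberg's theorem shows that $\sum_iY_i^*$ converges in law to a standard normal variable $\mathcal N$. Since $\varphi$ is continuous and nonnegative, $E\varphi(Y)\ge E\varphi(\mathcal N)-o(1)$, uniformly in $U$.

Finally, $E\varphi(\mathcal N)\to1/2$ as $L\to\infty$. Choose $L$ large, then $\rho$ small, and then $\gamma$ small. The right side of (7) is then at least $1/2-\epsilon$. ∎

### Proof of Theorem 6

We first show that random partitions spread a difference vector over many blocks.

**Lemma 6.** *Let $y\in\{-1,0,1\}^V$ have $N\ge1$ nonzero entries. Assign the nodes independently and uniformly to $m\ge2$ blocks, and let $D_i$ be the sum of $y$ over block $i$. For $0<\gamma\le1$,*
$$P\big(\|D\|_\infty^2\ge\gamma\|D\|_2^2\big)\le\frac{448}{\gamma^2}\Big(\frac1N+\frac1m\Big).$$

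*Proof.* Put $t=\sum_vy_v$. We have
$$\|D\|_2^2=N+2\sum_{u<v}y_uy_v\mathbf 1\{u,v\text{ share a block}\}.$$
Its mean is $\mu=N(1-1/m)+t^2/m\ge N/2+t^2/m$. The indicators are pairwise independent, so its variance is at most $2N^2/m\le8\mu^2/m$. Chebyshev's inequality gives $P(\|D\|_2^2\le\mu/2)\le32/m$.

Each $D_i-t/m$ is a sum of $N$ independent centered variables, bounded by one and with variance at most $1/m$. Its fourth moment is therefore at most $N/m+3N^2/m^2$. Hence
$$E\sum_iD_i^4\le8\Big(N+\frac{3N^2}m+\frac{t^4}{m^3}\Big)\le\mu^2\Big(\frac{32}N+\frac{104}m\Big).$$
Markov's inequality gives $P(\|D\|_\infty^2\ge\gamma\mu/2)\le\gamma^{-2}(128/N+416/m)$. Add the two bounds. ∎

Take $\gamma$ from Lemma 3 for $\epsilon/2$. Assign the nodes independently and uniformly to $m=\lceil1/\alpha\rceil$ blocks $A_i$, and put $U_i=Z_{A_i}$.

Let $X'$ be an independent cascade, and let $N$ count the nodes at which $X$ and $X'$ differ. Since $N\ge|Z-Z'|$,
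$$P(N\le t)\le(2t+1)p_*\qquad\text{for all }t\ge0.\tag{8}$$

Apply (8) with $t=\eta^{-1/2}$, and Lemma 6 with $y=X-X'$. Over the partition and both cascades, the event in (1) fails with probability at most
$$r(\eta)=3\sqrt\eta+448\gamma^{-2}(\sqrt\eta+\eta).$$
By Markov's inequality, the partition satisfies (1) with probability at least $1-r(\eta)/\gamma$. Lemma 3 and the symmetry of the blocks give
$$m\,E\mathcal M(A_1)\ge\big(1-r(\eta)/\gamma\big)\frac{1-\epsilon}2.$$

The block $A_1$ contains each node independently with probability $1/m\in[\alpha/(1+\eta),\alpha]$. By monotonicity, $E\mathcal M(A)\ge E\mathcal M(A_1)$. Since $r(\eta)\to0$ as $\eta\to0$, the theorem follows. ∎

### Proof of Theorem 7

**Single tests.** Put $\epsilon'=\epsilon/4$, and apply Lemma 3 to the partition into singletons. The event in (1) is then $N>1/\gamma$. By (8), there is $\eta_1>0$ such that every associated binary vector whose sum has no atom larger than $\eta_1$ satisfies
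$$\sum_vI(X_v;Z)\ge\tfrac12-\epsilon'.\tag{9}$$

**Conditioning preserves association.** In the 1-hop model with fixed seeds, the states are independent, and they remain so given $X_A$.

On a rooted tree, the joint law is a product of parent-to-child transition probabilities. Conditioning on $X_A$ multiplies it by single-node indicators. The result is again a Markov chain down the tree, in which an uninfected parent has uninfected children. This is an IC model with new edge probabilities, so it is associated.

**A large conditional atom implies large information.** Let $\pi(A)$ be the probability that the conditional law of $Z$ given $X_A$ has an atom larger than $\eta_1$.

Guess $Z$ by its conditional mode. The guess is correct with probability at least $\pi(A)\eta_1$ under the joint law of $(X_A,Z)$. It is correct with probability at most $\eta$ under the product of the marginals. Data processing gives
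$$\mathcal M(A)\ge\pi(A)\,\eta_1\ln(1/\eta)-\ln2.\tag{10}$$

**Iteration.** Let $A_j$ be the first $j$ nodes chosen, either greedily or in uniformly random order. Suppose $E\pi(A_j)\ge\epsilon'$ for some $j<k$. For small enough $\eta$, (10) gives $E\mathcal M(A_k)\ge\ln(1/\epsilon)\ge\ln\frac n{n-k}$, and we are done.

Otherwise, applying (9) to the conditional laws gives, for every $j<k$,
$$E\sum_{v\notin A_j}I(X_v;Z\mid X_{A_j})\ge(1-\epsilon')\big(\tfrac12-\epsilon'\big)\ge\frac{1-\epsilon}2.$$
A random step gains the average of these $n-j$ terms in expectation, and a greedy step gains at least the average. By the chain rule,
$$E\mathcal M(A_k)\ge\frac{1-\epsilon}2\sum_{j<k}\frac1{n-j}.$$
Since $n-k\ge\epsilon n$,
$$\ln\frac n{n-k}\le\sum_{j<k}\frac1{n-j-1}\le\Big(1+\frac1{\epsilon n}\Big)\sum_{j<k}\frac1{n-j}.$$
Finally, $n+1\ge1/p_*\ge1/\eta$. Taking $\eta$ small enough completes the proof. ∎
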